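\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}

\title{Optimality of mean pooling on spaces of probability measures and tree-structured domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks that aggregate by averaging are universal on nested spaces of probability measures. This paper proves that they are also optimal among order-invariant models of bounded memory. Suppose that such a model reads the bags of a tree-structured document with arbitrary continuous recurrences. On large bags, mean pooling approximates every continuous target equally well, with exactly the same state dimension at every node. For $s$ bits of memory the result is independent of the input dimension: once $O(s^2)$ fixed instances are added to the bag, every order-invariant model is exactly a function of the sum of $s$ features with values in $\{-1,0,1\}$. Finally, for approximation in measure, mean-pooling networks simulate the expected output of any ReLU network on a random subsample of the document, with polynomial overhead and for bags of all sizes.
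\end{abstract}

\section{Motivation}

A JSON document such as
\begin{verbatim}
{"host": 17, "sessions": [
   {"port": 443, "packets": [1500, 1500, 64]},
   {"port": 22,  "packets": [96, 128]}]}
\end{verbatim}
contains unordered lists, called \emph{bags}, whose entries, called \emph{instances}, may contain further bags. A multi-instance learning (MIL) network \cite{zaheer,pk} processes it from the leaves upwards and replaces each bag by the mean of the embeddings of its instances. Pevn\'y and Kova\v r\'ik \cite{pk} view bags as probability measures and prove that these networks approximate every continuous function on every such domain. An architecture can therefore be generated from the schema of the data.

Universality does not tell whether it is the right architecture. Proposed replacements for the mean include maxima \cite{qi}, attention pooling \cite{ilse}, combinations of aggregators \cite{corso}, quasi-arithmetic means \cite{tokar}, learned commutative operations \cite{ong}, order-invariant recurrent networks \cite{cohen}, and pooling over tuples \cite{santoro,murphy}. One of them might need a few coordinates on a task where the mean needs very many. The known general simulations by mean pooling grow with the size of the bag \cite{amir,bhatt}, so they do not apply to probability measures.

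This work proves three results in which that dependence is absent.
\begin{enumerate}[(i)]
\item Every order-invariant function of a bag that can be computed in one pass with $s$ bits becomes a function of a sum of $s$ ternary features, after at most $9(s+1)^2$ fixed instances are added (Theorem~\ref{th:bits}). The instances may come from any set.
\item On every tree-structured domain, MIL networks reproduce any order-invariant model of bounded memory, up to a small perturbation of the input (Theorem~\ref{th:tree}). Each bit of memory, or each continuous real register, costs one pooled coordinate. In particular, on large bags with path-connected leaf domains, no such model with $m$ registers improves on mean pooling of width $m$ for \emph{any} continuous target (Corollary~\ref{cor:opt}).
\item Models that work on a random subsample, such as pooling over tuples, can be exponentially stronger in the uniform norm. For approximation in measure, the second notion of density in \cite{pk}, MIL networks of polynomial size simulate them as well (Theorem~\ref{th:sample}).
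\end{enumerate}
Result (ii) is the main one, and (i) is its core in the discrete case. Both bound the dimension of the pooled vectors and leave the size of the hidden layers unrestricted. Result (iii) bounds the whole network.

\section{Notation and summary of relevant work}

\subsection{Tree-structured domains and MIL networks}

As in \cite{pk}, a \emph{domain} $\X$ is built from compact subsets of Euclidean spaces, its \emph{leaves}, by finite products and by passing to the space $\PP(\cdot)$ of Borel probability measures. Each occurrence of $\PP$ is a \emph{bag node}. Leaves carry the metric $\min(1,\|x-y\|_2)$, products the maximum metric, and $\PP(\cdot)$ the $1$-Wasserstein metric. All domains are then compact, have diameter at most $1$, and have the topology used in \cite{pk}.

A \emph{shape} assigns a size $N_u$ to each bag node $u$. The space $\D(\X)$ of \emph{documents} of this shape is obtained by replacing measures at $u$ with lists of length $N_u$. A document $a$ defines a point $\bar a\in\X$ through empirical measures, and distances to documents are measured through this map. The probability simplex in $\R^K$ is denoted by $\Delta_K$.

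\begin{definition}
A \emph{mean-pooling map} $g$ of widths $(m_u)$ is the identity on a leaf, and a concatenation of mean-pooling maps on a product. At a bag node $u$ with domain $\PP(\X')$ it is
\[
g(p)=\int\phi_u(g'(x))\,\mathrm dp(x)\in\R^{m_u},
\]
where $g'$ is a mean-pooling map on $\X'$ and $\phi_u$ is continuous. A \emph{MIL network} is a function $\psi\circ g$ in which $\psi$ and all $\phi_u$ are feed-forward networks.
\end{definition}

For any continuous non-polynomial activation, networks with one hidden layer approximate continuous maps uniformly on compact sets \cite{leshno}. By uniform continuity and induction on the domain, every $\psi\circ g$ with continuous $\psi$ is thus a uniform limit of MIL networks of the same widths. Continuous maps defined only on compact sets are extended by Tietze's theorem without further mention.

\subsection{Models with bounded memory}

A \emph{model} is any function $F:\D(\X)\to\R$. It is \emph{invariant} if permuting the entries of a bag never changes its value. Two subdocuments at the same node of the schema are \emph{interchangeable}, written $a\sim b$, if substituting one for the other never changes $F$. Likewise, two lists of length $n\le N_u$ are interchangeable at $u$ if substituting one for the other as the first $n$ entries of a bag at $u$ never changes $F$. These are equivalence relations, and \emph{class} always refers to them.

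\begin{definition}
A model has \emph{$s$ bits of memory} at $u$ if for each $n\le N_u$ there is a map $E_n$ from lists of length $n$ to $\{0,1\}^s$ such that $E_n(a)=E_n(b)$ implies $a\sim b$. It has \emph{$m$ registers} at $u$ if the same holds with continuous maps $E_n$ into $\R^m$.
\end{definition}

A bottom-up model that reads a bag by a recurrence $h_n=T_n(h_{n-1},a_n)$ and passes on a function of the last state fits this definition with $E_n=h_n$. The updates are arbitrary, apart from continuity in the case of registers. Invariance is required only of the final output. Sums, maxima, top-$k$ lists, attention with fixed queries, and all continuous commutative associative operations on $\R^m$ are covered. A MIL network itself has $m_u$ registers at $u$.

For an invariant model, lists can be treated as multisets, whose union is written $a+b$. Interchangeability at a bag node is then a congruence in the following sense.

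\begin{definition}
A \emph{congruence} on the bags of size at most $N$ over a set $U$ is an equivalence relation that relates only bags of equal size, and for which $a\sim b$ implies $a+c\sim b+c$ whenever $|a+c|\le N$.
\end{definition}

\section{Structure theorem for finite bags}

Throughout this section $s\ge1$ and $k=s+1$. For $\varphi:U\to\mathbb Z^r$ and a bag $A$, write $\varphi(A)=\sum_{x\in A}\varphi(x)$.

\begin{theorem}\label{th:bits}
Let $N>9k^2$, and let $\sim$ be a congruence on the bags of size at most $N$ over a nonempty set $U$, with at most $2^s$ classes of each size. Then there are $r\le s$, a map $\varphi:U\to\{-1,0,1\}^r$ and a bag $J$ with $|J|\le 9k^2$ such that
\[
|A|=|B|\le N-|J|\ \text{ and }\ \varphi(A)=\varphi(B)\quad\Longrightarrow\quad A+J\sim B+J .
\]
Moreover, there are $x_0,\dots,x_r\in U$ with $\varphi(x_0)=0$ and $\varphi(x_i)=e_i$.
\end{theorem}

\begin{corollary}\label{cor:flat}
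If $F:U^N\to\R$ is invariant and has $s$ bits of memory, and $N>9k^2$, then $F(A+J)$ is a function of $\varphi(A)$ on the bags $A$ of size $N-|J|$.
\end{corollary}

The padding $J$ cannot be omitted. The maximum over $U=\{1,\dots,N\}$ needs only $\lceil\log_2N\rceil$ bits. Yet if $(2N+1)^r<\binom N{\lfloor N/2\rfloor}$, any $r$ ternary features have equal sums on two disjoint nonempty sets of equal size. Filled up with copies of $1$, these sets have different maxima. Without padding, $\Omega(N/\log N)$ features are therefore necessary.

The obstacle in the proof is that instances cannot be cancelled: $a+c\sim b+c$ need not imply $a\sim b$. We first express every instance through a short list, in a context that depends on the instance. We then build one bag that supplies all contexts. The following result of \cite{gs} finally keeps the number of auxiliary instances independent of $N$.

\paragraph{Steinitz Lemma.} \emph{Vectors of norm at most $1$ in an $r$-dimensional normed space that sum to zero can be ordered so that every partial sum has norm at most $r$.}

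\medskip
Fix $x_0\in U$. For a list $x_1,\dots,x_r$ and $\alpha\in\{0,1\}^r$, let $[\alpha]$ be the bag of size $r$ whose $i$-th entry is $x_i$ if $\alpha_i=1$, and $x_0$ otherwise.

\begin{lemma}\label{lem:basis}
There is a list of length $r\le s$, with $x_0,\dots,x_r$ distinct, such that every $x\in U$ satisfies
\begin{equation}\label{eq:dep}
x+[\alpha]+c\ \sim\ x_0+[\beta]+c
\end{equation}
for some $\alpha,\beta\in\{0,1\}^r$ and some bag $c$ of size $k$.
\end{lemma}

\begin{proof}
Start with the empty list. As long as some $x$ has no relation \eqref{eq:dep} with the current list, append it. No element is repeated, because $x_0$ has such a relation with $\alpha=\beta=0$, and $x_i$ has one with $\alpha=0$, $\beta=e_i$.

Suppose that the list reaches length $k$. Since $2^k>2^s$, there are $\alpha\ne\beta$ with $[\alpha]\sim[\beta]$. Let $i$ be the last index at which they differ, say $\alpha_i=1$. The entries after position $i$ form a common bag. Padding it to size $k$ gives a relation \eqref{eq:dep} between $x_i$ and the list $x_1,\dots,x_{i-1}$, contrary to the choice of $x_i$.
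\end{proof}

\begin{lemma}\label{lem:context}
There is a bag $H$ of size $5k^2$ such that for every bag $c$ of size $k$ there is a bag $H'$ with $H\sim c+H'$.
\end{lemma}

\begin{proof}
Say that a bag $G$ of size $k$ \emph{covers} $x$ if $G\sim x+G'$ for some $G'$. This depends only on the classes of $G$ and of the one-element bag $x$. Let $Y$ contain one representative of each class of one-element bags, so $|Y|\le2^s$.

For any probability distribution on $Y$, some $G$ covers more than half of the mass. Indeed, draw $k$ independent elements. The resulting bag falls in some class with probability at least $2^{-s}$, and in that event all $k$ elements are covered by this class. The covered mass $w$ thus satisfies $w^k\ge2^{-s}>2^{-k}$.

Give each element of $Y$ weight $1$ and repeat the following step $5k$ times: choose a bag $G_j$ that covers more than half of the current weight, and halve the weights of the covered elements. The final total weight is at most $2^s(3/4)^{5k}<2^{-k}$. Hence every instance is covered by more than $k$ of the $G_j$. Put $H=\sum_jG_j$. The $k$ entries of any $c$ can be assigned greedily to distinct indices $j$ whose bags cover them, which proves the claim.
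\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bits}]
For each $x$ choose a relation \eqref{eq:dep} and put $\varphi(x)=\beta-\alpha$, with $\varphi(x_0)=0$ and $\varphi(x_i)=e_i$. By Lemma~\ref{lem:context},
\begin{equation}\label{eq:H}
x+[\alpha]+H\sim x_0+[\beta]+H .
\end{equation}
Let $R=2r+1$. For $v\in\mathbb Z^r$ with $\|v\|_\infty\le R$, let $Q(v)$ consist of $R+v_i$ copies of each $x_i$, $i\ge1$, and $\sum_i(R-v_i)$ copies of $x_0$. Its size is $2rR\le4k^2$. Put $J=Q(0)+H$.

If $\|v\|_\infty\le2r$, then $Q(v)$ contains $[\alpha]$, and exchanging $[\alpha]$ for $[\beta]$ turns it into $Q(v+\varphi(x))$. So \eqref{eq:H} gives
\[
x+Q(v)+H\sim x_0+Q(v+\varphi(x))+H .
\]
Applying this twice shows that
\begin{equation}\label{eq:swap}
x+Q(v)+H\sim y+Q(v')+H
\end{equation}
whenever $\|v\|_\infty,\|v'\|_\infty\le2r$ and $v+\varphi(x)=v'+\varphi(y)$.

Now let $A=a_1+\dots+a_n$ and $B=b_1+\dots+b_n$ satisfy $\varphi(A)=\varphi(B)$. The vectors $\varphi(a_j)-\varphi(b_j)$ sum to zero and have maximum norm at most $2$. By the Steinitz Lemma, the pairs $(a_j,b_j)$ can be ordered so that all partial sums $v_j$ satisfy $\|v_j\|_\infty\le2r$. By \eqref{eq:swap}, the bags
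\[
b_1+\dots+b_j+a_{j+1}+\dots+a_n+Q(v_j)+H,\qquad j=0,\dots,n,
\]
are all equivalent. The first is $A+J$ and the last is $B+J$.
\end{proof}

\section{Structure theorem for probability spaces}

For real registers there are infinitely many states, and counting is replaced by topology. The next theorem concerns histograms over finitely many instances. It says that $m$ linear statistics of a histogram suffice to determine a class in which the histogram is nearly realized.

\begin{theorem}\label{th:real}
Let $c_1,\dots,c_K$ be distinct points of a path-connected space $U$, let $0<\gamma<1$, and let $N\ge72K^5/\gamma^2$. Let $\sim$ be a congruence on the bags of size at most $N$. Assume that for each $n\le N$ there is a continuous $E_n:U^n\to\R^m$ such that $E_n(a)=E_n(b)$ implies $a\sim b$.

Then there is a linear map $T:\R^K\to\R^m$ with the following property. For each $t\in\Delta_K$ there is a bag $A$ of size $N$ which, for every $t'\in\Delta_K$ with $Tt'=Tt$, is equivalent to a bag containing at least $(1-\gamma)Nt'_i$ copies of each $c_i$.
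\end{theorem}

\paragraph{Borsuk--Ulam Theorem.} \emph{A continuous map from the unit sphere of a Euclidean space of dimension greater than $m$ to $\R^m$ takes equal values at some pair of antipodal points.}

\begin{proof}[Proof of Theorem~\ref{th:real}]
Put $n=\lceil8K^4/\gamma\rceil$, $M=(1-\gamma)N$ and $S=\lfloor NK^2/n\rfloor$. Then
\begin{equation}\label{eq:room}
4Kn+4K^2S\le\gamma N .
\end{equation}

(i) \emph{Continuous rounding.} Choose a path $\omega:[1,K]\to U$ with $\omega(i)=c_i$. For $t\in\Delta_K$ let $\sigma_i=n(t_1+\dots+t_i)$, with $\sigma_0=0$. Writing $\clip z=\min(1,\max(0,z))$, define the continuous map $L:\Delta_K\to U^n$ by
\[
L(t)_j=\omega\Big(1+\sum_{i=1}^{K-1}\clip(j-\sigma_i)\Big).
\]
If $[j-1,j]\subset[\sigma_{i-1},\sigma_i]$, then $L(t)_j=c_i$. For each $i$ the number of these \emph{regular} entries lies in $(nt_i-2,nt_i]$. Fewer than $K$ entries remain, and we call them \emph{strays}.

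(ii) \emph{Orthogonal exchanges.} Let $W$ be the space of vectors in $\R^K$ with zero sum, and let $o=(1/K,\dots,1/K)$. For a unit vector $z\in W$ we have $o\pm z/K\in\Delta_K$. Apply the Borsuk--Ulam Theorem to $z\mapsto E_n(L(o+z/K))$, first in $W$, then in the orthogonal complement of the vectors already found, as long as that complement has dimension greater than $m$. This gives orthonormal $z_1,z_2,\ldots\in W$ with
\[
L(o-z_j/K)\sim L(o+z_j/K).
\]
Let $T$ be the orthogonal projection onto the final complement, which has dimension at most $m$. \emph{Exchange $j$} replaces the left bag by the right one. It consumes at most $n$ regular copies of each $c_i$ and fewer than $K$ strays. It changes the number of regular copies of $c_i$ by $2n(z_j)_i/K$, up to an error of at most $2$.

(iii) \emph{The bag $A$.} Take $\lceil Mt_i\rceil+3n+2S$ regular copies of each $c_i$, and $S$ copies of each stray of each bag $L(o\pm z_j/K)$. This uses at most $M+4Kn+4K^2S\le N$ instances by \eqref{eq:room}. Fill up arbitrarily to size $N$.

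(iv) \emph{Moving from $t$ to $t'$.} If $Tt'=Tt$, then $t'-t=\sum_j\alpha_jz_j$. Changing the signs of some $z_j$, which does not affect $A$, we may assume $\alpha_j\ge0$. Put $\kappa_j=MK\alpha_j/(2n)$. Perform exchange $j$ at each positive multiple of $1/\kappa_j$ in the time interval $[0,1]$, breaking ties arbitrarily and omitting $j$ if $\kappa_j=0$.

Since $\sum_j\alpha_j\le\sqrt{2K}$, there are at most $S$ exchanges, so the strays do not run out. At time $\tau$, exchange $j$ has been performed between $\tau\kappa_j-1$ and $\tau\kappa_j$ times. The number of regular copies of $c_i$ has therefore changed by $M\tau(t'_i-t_i)$, up to an error of at most $2n+2S$. It is thus at least
\[
M\big((1-\tau)t_i+\tau t_i'\big)+n .
\]
Hence every exchange is possible, and the bag at time $1$ is the required one.
\end{proof}

\section{Optimality of mean pooling on tree-structured data}

The two structure theorems can be applied at all bag nodes at once. This gives the main result.

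\begin{theorem}\label{th:tree}
Let $F$ be an invariant model on the documents of shape $(N_u)$ of a domain $\X$, and let $\delta,\eta>0$. In each of the two cases below there is a MIL network $\tilde f$ such that
\begin{equation}\label{eq:main}
\inf_{\dist(a,x)<\delta}F(a)-\eta\ \le\ \tilde f(x)\ \le\ \sup_{\dist(a,x)<\delta}F(a)+\eta\qquad\text{for all }x\in Z .
\end{equation}
\begin{enumerate}[(a)]
\item The model has $s_u\ge1$ bits at each $u$, and $\sum_u12(s_u+1)^2/N_u<\delta$ along every root-to-leaf path of the schema. Then $\tilde f$ has widths $(s_u)$, and $Z=\{\bar a: a\in\D(\X)\}$.
\item The model has $m_u$ registers at each $u$, the leaves are path-connected, and all $N_u$ are at least a number $N_0$ that depends only on $\X$ and $\delta$. Then $\tilde f$ has widths $(m_u)$, and $Z=\X$.
\end{enumerate}
\end{theorem}

In case (a) the dimension of the leaves plays no role, and the leaves may be categorical. If $F$ is a binary classifier and $\eta<1/2$, rounding $\tilde f$ reproduces every decision of $F$ that is stable under perturbations of size $\delta$. In case (b) the competing model is defined for a single shape, whereas the network works for all bag sizes and all measures.

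For continuous $f:\X\to\R$ and $\mathbf m=(m_u)$, let $e(f,\mathbf m)$ be the infimum of the uniform errors on $\X$ of MIL networks of widths $\mathbf m$. Let $e_{\mathbf N}(f,\mathbf m)$ be the infimum of the uniform errors, on documents of shape $\mathbf N$, of all invariant models with $m_u$ registers at each $u$.

\begin{corollary}[Optimality of MIL networks]\label{cor:opt}
If the leaves of $\X$ are path-connected, then for every continuous $f$ and every $\mathbf m$,
\[
e(f,\mathbf m)=\lim_{\min_uN_u\to\infty}e_{\mathbf N}(f,\mathbf m).
\]
\end{corollary}

Indeed, MIL networks are among the competing models, so $e_{\mathbf N}\le e$. Once all $N_u\ge N_0$, inequality \eqref{eq:main} gives $e\le e_{\mathbf N}+\sup\{|f(x)-f(y)|:\dist(x,y)<\delta\}$.

The inner states of $F$ need not be close to continuous functions of the inner measures, so they cannot simply be approximated one by one. The induction keeps track of classes of subdocuments instead.

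\begin{definition}
A mean-pooling map $g$ is \emph{$\delta$-faithful} on a compact set $Z$ if for each $t\in g(Z)$ there is a class $C$ such that $\dist(x,C)<\delta$ for all $x\in Z$ with $g(x)=t$.
\end{definition}

\begin{lemma}\label{lem:pu}
If $g$ is $\delta$-faithful on $Z$, there are distinct classes $C_1,\dots,C_K$ and a continuous map $\lambda:g(Z)\to\Delta_K$ such that, for $x\in Z$, $\lambda_i(g(x))>0$ implies $\dist(x,C_i)<\delta$.
\end{lemma}

\begin{proof}
By compactness, the set $g(Z)\setminus g(\{x\in Z:\dist(x,C)\ge\delta\})$ is open in $g(Z)$ for each class $C$. These sets cover $g(Z)$. Take a finite subcover and a partition of unity subordinate to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tree}]
It suffices to construct a $\delta$-faithful map $g$ on $Z$ of the stated widths. At the root, $F$ is constant on each class. With $\psi=\sum_iF(C_i)\lambda_i$ from Lemma~\ref{lem:pu}, the number $\psi(g(x))$ is a convex combination of values of $F$ at documents within distance $\delta$ of $x$. Approximating $\psi\circ g$ within $\eta$ by a MIL network gives \eqref{eq:main}.

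We construct $g$ by induction, with $Z$ defined at each node as in the statement. On a leaf, the identity is $\delta$-faithful for every $\delta>0$. On a product, a concatenation of $\delta$-faithful maps is $\delta$-faithful, because tuples with interchangeable components are interchangeable. It remains to treat a bag node $u$ with domain $\PP(\X')$ and size $N=N_u$. Put $U=\D(\X')$.

\medskip
\emph{Case (a).} Let $k=s_u+1$, and let $g'$ be $\delta'$-faithful on the documents of $\X'$. We construct a $(\delta'+12k^2/N)$-faithful map, which suffices by the assumption on paths. If $N\le12k^2$ any map will do, so assume $N>12k^2$.

Take $C_i$ and $\lambda$ from Lemma~\ref{lem:pu} for $g'$, and choose $c_i\in C_i$. Take $\varphi$, $J$ and $x_0,\dots,x_r$ from Theorem~\ref{th:bits}. Define
\[
\phi_u=\sum_i\lambda_i\,\varphi(c_i),\qquad M=N-|J|-2k^2 .
\]
Fix a value $t$, and let $a=(a_1,\dots,a_N)$ satisfy $g(\bar a)=t$. Consider nonnegative variables $y_{j*}$ and $y_{ji}$, where $y_{ji}$ is present only if $\lambda_i(g'(\bar a_j))>0$, subject to
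\[
y_{j*}+\sum_iy_{ji}=1\quad(j\le N),\qquad \sum_{j,i}y_{ji}=M,\qquad\sum_{j,i}y_{ji}\varphi(c_i)=Mt .
\]
This polytope contains the point with $y_{ji}=(M/N)\lambda_i(g'(\bar a_j))$. It is defined by at most $N+k$ equations, so it has a vertex with at most $N+k$ nonzero entries. At this vertex, all but at most $k$ rows $j$ consist of a single $1$. Let the bag $B$ contain one copy of $c_i$ for each pair with $y_{ji}=1$. Then
\[
M-k\le|B|\le M,\qquad\|\varphi(B)-Mt\|_\infty\le k .
\]
Let $w=\lceil Mt\rceil+k\mathbf 1$, with the ceiling taken in each coordinate. The entries of $w-\varphi(B)$ are integers between $0$ and $2k$. Adding that many copies of $x_1,\dots,x_r$, and then copies of $x_0$, extends $B$ to a bag $B'$ of size $N-|J|$ with $\varphi(B')=w$. By Theorem~\ref{th:bits}, the class $C$ of $B'+J$ depends only on $t$.

Replace the copy of $c_i$ that came from row $j$ by a member of $C_i$ at distance less than $\delta'$ from $a_j$. The bag stays in $C$. Matching these entries with the corresponding $a_j$, and the others arbitrarily, gives
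\[
\dist(a,C)<\delta'+\frac{N-|B|}N\le\delta'+\frac{12k^2}N .
\]

\medskip
\emph{Case (b).} Assume $\delta\le1$, put $\gamma=\delta/4$, and let $g'$ be $\gamma$-faithful on $\X'$. Partition $\X'$ into Borel cells $V_1,\dots,V_P$ of diameter at most $\gamma$, where $P$ depends only on $\X'$ and $\gamma$. Take $C_i$ and $\lambda$ from Lemma~\ref{lem:pu} for $g'$.

The \emph{type} of $C_i$ is the set of cells that contain a point at distance less than $\gamma$ from $C_i$. Keep one class of each type, and add up the functions $\lambda_i$ of that type. Now $K\le2^P$. Moreover, whenever $\lambda_i\circ g'$ is positive somewhere on $V_l$, some $c_{il}\in C_i$ lies within $2\gamma$ of every point of $V_l$.

Assume $N\ge72\cdot2^{5P}/\gamma^2$. Apply Theorem~\ref{th:real} to representatives $c_i\in C_i$, and put $\phi_u=T\circ\lambda$. Then
\[
g(p)=T\,t(p),\qquad t(p)=\int\lambda(g'(x))\,\mathrm dp(x)\in\Delta_K .
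\]
For each value of $g$, Theorem~\ref{th:real} supplies one class $C$ which, for every $p$ with that value, contains a bag with at least $(1-\gamma)Nt_i(p)$ copies of each $c_i$.

Let $w_{il}=\int_{V_l}\lambda_i\circ g'\,\mathrm dp$, so that $\sum_lw_{il}=t_i(p)$ and $\sum_iw_{il}=p(V_l)$. For each pair with $w_{il}>0$, replace $\lfloor(1-\gamma)Nw_{il}\rfloor$ copies of $c_i$ by $c_{il}$. The bag stays in $C$. The new entries carry mass at least $1-\gamma-KP/N$. They can be matched with mass of $p$ in their cells, at distance at most $2\gamma$. Therefore
\[
\dist(p,C)\le3\gamma+KP/N<\delta .
\]
All lower bounds imposed on the bag sizes depend only on $\X$ and $\delta$.
\end{proof}

Invariance cannot be removed from Corollary~\ref{cor:opt}, even if the width is allowed to be an arbitrary function of the memory. The example below combines the algorithm of Misra and Gries \cite{mg} with a standard volume argument.

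\begin{proposition}\label{prop:mg}
Let $f(p)=\|\int x\,\mathrm dp(x)\|_\infty$ on $\PP(\Delta_d)$, where $d\ge10\cdot5^{m+1}$. For every bag size, a model with $20$ registers approximates $f$ within $1/11$. Every MIL network of width $m$ has uniform error at least $1/4$.
\end{proposition}

\begin{proof}
Start with $v=0$. On reading $x$, replace $v$ by $(v+x-\theta\mathbf 1)_+$, where $\theta$ is the eleventh largest entry of $v+x$. This update is continuous. The vector $v$ has at most ten nonzero entries, so it is determined by its product with a Vandermonde matrix with $20$ rows. A step removes mass at least $11\theta$ in total and at most $\theta$ from each coordinate. After $N$ steps, $\|v\|_\infty/N$ is therefore within $1/11$ of $f$.

For the lower bound, let $b_i=(1,\phi(e_i))$, and give their span the norm with unit ball $\operatorname{conv}\{\pm b_i\}$. By comparing volumes, a maximal $\frac12$-separated subset of the $b_i$ has at most $5^{m+1}$ elements. So some $b_i$ is within $\frac12$ of $b_j$ for all $j$ in a set $I$ of ten indices. Then
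\[
b_i-\tfrac1{10}\sum_{j\in I}b_j=\sum_jw_jb_j,\qquad\|w\|_1\le\tfrac12,\qquad\sum_jw_j=0 .
\]
Normalize $e_i+w_-$ and $\frac1{10}\mathbf 1_I+w_+$ to probability measures on the vertices of $\Delta_d$. They have the same pooled vector, while $f\ge\frac45$ at the first and $f\le\frac3{10}$ at the second.
\end{proof}

The lower bound uses only the vertices, so it also shows that connectedness is needed in case (b). On the leaf $\{e_1,\dots,e_d\}$, a single register that adds $(N+1)^i$ on reading $e_i$ stores the whole histogram.

\section{Simulation theorem for sampling models}

Models that compare instances with one another need not have small memory, but many of them can be evaluated on a subsample. In this section the leaves are unit cubes. Fix a shape $(k_u)$, and define a random document $\xi(x)$ for $x\in\X$ as follows. At a leaf it is $x$. On a product its components are independent. At a bag node it consists of independent documents $\xi(x_j)$, where $x_1,\dots,x_{k_u}$ are drawn independently from the measure. Let $q$ be the number of nodes plus the number of real coordinates of such a document.

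\begin{theorem}\label{th:sample}
Let $G$ be a ReLU network with $S$ weights that maps documents of shape $(k_u)$ to $[0,1]$ and is $\Lambda$-Lipschitz in the maximum norm, with $\Lambda\ge2$. Let $f(x)=\E\,G(\xi(x))$. For every Borel probability measure $\mu$ on $\X$ and every $\varepsilon\in(0,1)$, there is a MIL network $\tilde f$, composed of deep ReLU networks with $S\cdot\operatorname{poly}(q,\log\Lambda,1/\varepsilon)$ weights in total, such that $\|\tilde f-f\|_{L^2(\mu)}\le\varepsilon$.
\end{theorem}

No invariance of $G$ is assumed. On a single bag, $f(p)=\int G\,\mathrm dp^{\otimes k}$ is pooling over $k$-tuples. The proof uses precision sampling from the theory of linear sketches \cite{ako,jst}. Because networks are continuous, they cannot always produce exact bits, so each bit string is accompanied by a flag that switches it off where it is inexact.

\begin{proof}
Let $\eta\le1/4$ and $\ell$ be parameters. Replace each coordinate $z$ of $\xi(x)$ by the $\ell$ binary digits of $\lfloor(2^\ell-1)z+\theta\rfloor$, with independent uniform $\theta\in[0,1)$. Let $\nu_x$ be the law of the resulting string in $\{0,1\}^b$, where $b\le q\ell$.

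A \emph{sampler with defect $e$} is a random MIL network with outputs $(\chi,Y)\in[0,1]\times[0,1]^b$, such that $Y$ is binary whenever the flag $\chi$ is positive, and
\[
\sum_y\min\big(\nu_x(y),\Pr[\chi(x)=1,\,Y(x)=y]\big)\ge1-e\qquad\text{for every }x .
\]
Boolean gates are implemented by $\min$, $\max$ and $1-z$. They are exact on bits and preserve $[0,1]$. The test $z>0$ is implemented by the value $\clip(z/\eta)$ with the flag $\clip(|z|/\eta-1)$. The value is exact if the flag is positive, and the flag is $1$ if $|z|\ge2\eta$.

(i) \emph{Leaves and products.} The digits of one coordinate are found by $\ell$ successive tests. The minimum of their flags is $1$ unless $(2^\ell-1)z+\theta$ is within $2\eta$ of an integer, so the defect is at most $4\eta$. Independent components, including the $k_u$ draws from one bag, are handled by independent samplers placed side by side. We take the minimum of their flags, and their defects add.

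(ii) \emph{One draw from a measure $p$.} Take a sampler $(\chi,Y)$ for the instances with defect $e$, and condition on its weights. Put $\pi_y=\int\chi\,\mathbf 1[Y=y]\,\mathrm dp$, so that $\sum_y\pi_y\le1$. Choose a prime $M$ with $\log M=O(b+\log(1/\eta))$, so large that
\[
H=1+\ln M\quad\text{and}\quad\Theta=H^2/\eta^2\quad\text{satisfy}\quad2^b\Theta/M\le\eta .
\]
A \emph{trial} draws $\alpha,\beta$ uniformly modulo $M$ and, reading $y$ as an integer, sets $u_y=1+((\alpha y+\beta)\bmod M)$ and $w_y=\lfloor M/u_y\rfloor$. The $w_y$ are pairwise independent, $\E w_y\le H$, and
\[
\frac1{v+1}-\frac1M\le\Pr[w_y\ge v]\le\frac1v\qquad(v>0).
\]
The digits $d_j$ of $w_Y$ are computed by a circuit of size $\operatorname{poly}(\log M)$, and $\chi w_Y=\sum_j2^j\min(\chi,d_j)$. This expression is zero when $\chi=0$, whatever $Y$ is. Including $Y_i$ in the minimum gives $\chi w_YY_i$. Mean pooling therefore computes exactly
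\[
Z=\sum_y\pi_yw_y,\qquad Z_i=\sum_y\pi_yw_yy_i .
\]

Call the trial \emph{quiet} if $Z\le\Theta$. If it is not quiet, then either some $\pi_yw_y$ exceeds $(1-\eta)\Theta$, or $\sum_{y\ne y'}\pi_yw_y\pi_{y'}w_{y'}\ge\eta\Theta^2$. By Markov's inequality,
\[
\Pr[\text{not quiet}]\le\frac1{(1-\eta)\Theta}+\frac{H^2}{\eta\Theta^2}\le\frac{1+3\eta}\Theta .
\]
Call the trial \emph{clean for $y$} if $\pi_yw_y\ge\Theta+3$ and the other terms of $Z$ sum to at most $\Theta/4$. In that case the tests $Z_i-\Theta/2>0$ return $y$, with all flags equal to $1$. Conditioning on $u_y$ and using pairwise independence gives
\[
\Pr[\text{clean for }y]\ge\Big(1-\frac{4H}\Theta\Big)\Big(\frac{\pi_y}{\Theta+4}-\frac1M\Big).
\]

Run $\lceil\Theta\ln(1/\eta)\rceil$ independent trials on the same instance sampler. Let $Z^t$ be the value of $Z$ in trial $t$, let $Y^t$ be its vector of test values, and put $\sigma_t=\clip(Z^t-\Theta-1)$. The new outputs are
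\[
Y_i'=\max_t\min(Y_i^t,\sigma_t,1-\sigma_1,\dots,1-\sigma_{t-1}),\qquad\chi'=\max_t\chi_t .
\]
Here $\chi_t$ is the minimum of the test flags of trial $t$, of $\clip(Z^t-\Theta-2)$, and of $\clip(\Theta+1-Z^{t'})$ over $t'<t$. If $\chi_t>0$, then $\sigma_t=1$ and all earlier $\sigma_{t'}$ vanish, so $Y'=Y^t$ is binary. If trial $t$ is clean for $y$ and all earlier trials are quiet, then $\chi'=1$ and $Y'=y$. Summing the geometric series over these disjoint events yields
\[
\Pr[\chi'=1,\,Y'=y]\ge\frac{(1-\eta)\Theta}{1+3\eta}\Pr[\text{clean for }y]\ge(1-O(\eta))\pi_y-\frac\Theta M .
\]
Now average over the instance sampler. Since $\E\pi_y\ge\int\Pr[\chi(x)=1,Y(x)=y]\,\mathrm dp(x)$, we obtain a sampler for the law $\int\nu_x\,\mathrm dp(x)$ with defect $e+O(\eta)$.

(iii) \emph{The whole network.} The sampler at the root has defect $O(q\eta)$ and size $\operatorname{poly}(q,\ell,1/\eta)$. Convert its digits linearly to coordinates in $[0,1]$ and apply $G$. For every $x$, the result lies in $[0,1]$ and has mean within $O(q\eta)+\Lambda/(2^\ell-1)$ of $f(x)$. This bias is at most $\varepsilon/2$ for $\eta$ of order $\varepsilon/q$ and $\ell=O(\log(\Lambda/\varepsilon))$. The average of $\lceil\varepsilon^{-2}\rceil$ independent copies then has mean squared error at most $\varepsilon^2$ at every $x$. Integrating against $\mu$ shows that some fixed choice of the weights satisfies the claim.
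\end{proof}

The two notions of density in \cite{pk} differ exponentially in cost, since Theorem~\ref{th:sample} fails in the uniform norm even for a single draw.

\begin{proposition}
On $\PP([0,1]^d)\times[0,1]^d$ there is a function as in Theorem~\ref{th:sample}, with $S,q,\Lambda=O(d)$, that no MIL network of width $m<2^{d-1}$ approximates uniformly within $1/3$.
\end{proposition}

\begin{proof}
Let $G(x,y)$ be the distance from $\sum_i\min(x_i,y_i)$ to the nearest even integer, and let $f(p,y)=\int G(x,y)\,\mathrm dp(x)$. On the $n=2^d$ vertices of the cube, $G(x,y)=(1-h_y(x))/2$, where the vectors $h_y(x)=(-1)^{x\cdot y}$ form an orthogonal basis of $\R^n$.

Let $\Pi$ project onto the vectors orthogonal to the constants and to the $m$ pooled features. Its rank is at least $n/2$, so some $z=\Pi h_y$ has $\|z\|_2^2\ge n/2$. Then $\langle z,h_y\rangle=\|z\|_2^2\ge\|z\|_1/\sqrt2$. The normalized positive and negative parts of $z$ are probability measures with the same pooled vector, and their values of $f(\cdot,y)$ differ by at least $1/\sqrt2>2/3$.
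\end{proof}

\section{Related Work}

The closest results concern data streams with deletions. Ganguly \cite{ganguly} and Li, Nguyen and Woodruff \cite{lnw} convert algorithms for such streams into linear sketches. Deletions supply a group structure, and these reductions use very long streams. Kallaugher and Price \cite{kp} give an explicit deterministic reduction and show that the equivalence can fail for restricted streams. Lemma~\ref{lem:basis} is a form of the greedy choice of a basis found in that line of work and in the theory of dissociated sets. Without deletions, Feldman et al.\ \cite{feldman} turn deterministic algorithms for symmetric functions into algorithms whose states can be merged, but the merge need not be a sum. Theorem~\ref{th:bits} obtains a sum from insertions alone, on bags of size quadratic in the memory. Its use of the Steinitz Lemma resembles that in integer programming \cite{ew}, and Lemma~\ref{lem:context} uses the standard multiplicative-weights argument.

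Theorem~\ref{th:real} is in the spirit of the classical characterizations of associative means \cite{kolmogorov} and of sufficient statistics of bounded dimension \cite{koopman}. Those are exact statements under monotonicity or smoothness assumptions. The Borsuk--Ulam Theorem is a usual tool for lower bounds on continuous encodings \cite{dhm,wagstaff}. Here it is used to construct the linear encoding.

For networks on sets, the width needed for all continuous functions grows with the size of the set \cite{wagstaff,amir,syed}. Universality across sizes is treated in \cite{pk,yao}. Bueno and Hylton \cite{bueno} compare the functions approximable by max pooling and by mean pooling. Corollary~\ref{cor:opt} instead compares the mean with all invariant recurrences, for each target and each width. To our knowledge no such comparison was available, even for a single bag.

Zweig and Bruna \cite{zb} separate pooling over pairs from pooling over instances when the activations are analytic. Bhattacharyya \cite{bhatt} compiles networks for symmetric functions of Boolean inputs into stacked Deep Sets, at an additive cost nearly linear in the input size. Levin and Chandrasekaran \cite{lc} give rates for approximating functions of inputs of any size from random samples. That linear sketches can draw samples is known \cite{mw,ako,jst}, and Abbe et al.\ \cite{abbe} extract samples from precise minibatch averages. Theorem~\ref{th:sample} adds an implementation by continuous networks whose errors only add across the levels of a tree.

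\section{Conclusion}

The architecture of \cite{pk} is optimal in width as well as universal. For continuous targets on large bags with path-connected leaves, no invariant recurrence of the same state dimension does better. For finite memory, the comparison holds in every input dimension once the bags are large compared with the square of the memory. On any fixed data distribution, mean pooling also matches sampling models at polynomial cost.

The results leave room for gains from order dependence, from repeated passes over a bag, from targets that hinge on a few instances, and from smaller hidden layers. It remains open whether the padding in Theorem~\ref{th:bits} can be made nearly linear in $s$. The threshold $N_0$ in Theorem~\ref{th:tree}(b) is very large, and it is also open whether it can be made independent of the dimension of the leaves.

\end{document}
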